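# Partial Orders, Triangles, and Running Time: The Price of Near-Optimal Scope Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Manshadi, Gildea, and Allen (2013) disambiguate quantifier scope by searching for the partial order that agrees best with pairwise probabilities, and they guarantee one third of the optimum. We determine how far this guarantee can be raised, and at what cost. Any ratio $1-\varepsilon$ is attainable in polynomial time, but under the Exponential Time Hypothesis the dependence on $\varepsilon$ cannot be $n^{\mathrm{poly}(1/\varepsilon)}$, as it is for total orders. It cannot even be $n^{(1/\varepsilon)^{c\ln(1/\varepsilon)}}$, for some $c>0$. The proof turns an arbitrary Ruzsa–Szemerédi graph into hard instances. It also shows that, for every $c>0$, the distance of a graph from triangle-freeness is NP-hard to approximate within $n^2e^{-c\sqrt{\ln n}}$. The best previous bound known to us was $n^{2-c}$. Finally, if 3SAT needs time $2^{s^{\Omega(1)}}$ at all large input lengths $s$, then our time bound is attained, up to the constant $c$, if and only if Behrend's construction is optimal for the Ruzsa–Szemerédi problem, up to the constant in its exponent.

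## 1 Introduction

The sentence *every editor sent a reminder to two reviewers* contains three quantified noun phrases. A classifier can judge, for each pair of them, whether the first outscopes the second, the second outscopes the first, or neither does. These judgements need not be consistent. A decoder has to turn them into a partial order.

Manshadi, Gildea, and Allen (2013), hence **MGA13**, formulate this step as minimum Bayes risk decoding. They state that the resulting problem is NP-hard and give a greedy 1/3-approximation. For total orders, the analogous problem can be solved within a factor $1-\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)}$ (Arora et al., 2002; Kenyon-Mathieu and Schudy, 2007). MGA13 adapt their method from ranking, so one might expect this bound to carry over as well.

Under standard assumptions it does not. Once incomparability is allowed, the cost of accuracy depends on an open problem in extremal combinatorics: how dense can a graph be if each of its edges lies in exactly one triangle? Our results are as follows.

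- We turn any such graph, of density $\rho$, into decoding instances that are hard to approximate within $\Omega(\rho^4n^2)$. All their probabilities are 0 or 1 (Sect. 3.1).
- With Behrend's graphs, ratio $1-e^{-c\sqrt{\ln n}}$ is NP-hard for every $c>0$. Under the Exponential Time Hypothesis, no approximation scheme runs in time $n^{\mathrm{poly}(1/\varepsilon)}$, and no polynomial-time algorithm has ratio $1-1/(\ln n)^c$ for any $c>0$. The same bounds hold for additive approximation of the distance to triangle-freeness (Sect. 3.2).
- We give a converse algorithm whose running time depends only on $n$ and the constants in the triangle removal lemma. Under an almost-everywhere hardness assumption for 3SAT, the lower and upper bounds match at every quasi-polynomial growth rate of the exponent (Sect. 4).

These are worst-case results for large $n$. They do not conflict with the good performance that MGA13 report on short sentences.

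## 2 Task definition

An **instance** is a set $V$ of $n\ge2$ nodes with a fixed order $\prec$. Each pair $u\prec v$ has probabilities $p_{uv}(+),p_{uv}(-),p_{uv}(0)$ that sum to 1. In a **0/1 instance** every probability is 0 or 1.

An **oriented graph** $R$ on $V$ is a directed graph without loops or 2-cycles. It gives each pair $u\prec v$ the label $\ell_R(u,v)=+$ if $u\to v$, the label $-$ if $v\to u$, and the label $0$ otherwise. Its value is

$$\mathrm{val}(R)=\sum_{u\prec v}p_{uv}(\ell_R(u,v)).$$

A **TDAG** is a transitive oriented graph, that is, a strict partial order. The task, Eq. (7) of MGA13, is to find a TDAG of maximum value $OPT$. The order $\prec$, its reverse, and the empty order have total value $\binom n2$, so

$$n^2/12\le OPT\le n^2/2.\tag{1}$$

### 2.1 Measuring the cost of accuracy

A **scheme** is a deterministic algorithm that takes an instance and $\varepsilon\in(0,1)$, and returns a TDAG of value at least $(1-\varepsilon)OPT$. It has **exponent** $t$ if it runs in time at most $n^{t(\varepsilon)}$. This also covers running times of the form $2^{t(\varepsilon)}n^{O(1)}$, after adding a constant to $t$. Numerical inputs are rationals of $O(\log(n/\varepsilon))$ bits.

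We use two assumptions about 3SAT inputs of length $s$, where inputs may be padded.

- The Exponential Time Hypothesis, or **ETH** (Impagliazzo and Paturi, 2001). We need only its consequence that 3SAT cannot be decided in time $2^{O(s^{1/4})}$.
- **Hypothesis A.** There is $\kappa>0$ such that every deterministic algorithm for 3SAT, for every sufficiently large $s$, takes at least $2^{s^\kappa}$ steps on some input of length $s$.

Hypothesis A is the almost-everywhere form of the assumption that NP has no subexponential algorithms.

### 2.2 Triangles

For a graph $G$, let $\tau(G)$ be the least number of edges whose deletion destroys all triangles.

An **RS system** of order $m$ is a nonempty set $T\subseteq\mathbb Z_m^3$ with the following property:

$$\text{if }(v,b,c'),\ (v,b',c),\ (v',b,c)\in T,\text{ then these three triples are equal.}\tag{2}$$

In particular, any two coordinates of a triple determine the third. The triples are exactly the triangles of a tripartite graph in which each edge lies in one triangle. Property (2) survives renaming the values of each coordinate injectively, and taking coordinatewise products of systems.

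The **density** of $T$ is $|T|/m^2$, and $\rho(m)$ is the largest density at order $m$. The triples $(v,v,v)$ show that $\rho(m)\ge1/m$. Ruzsa and Szemerédi (1978) proved that $\rho(m)\to0$.

Behrend (1946) constructs, in time polynomial in $m$, a set $S\subseteq\{1,\dots,\lfloor m/3\rfloor\}$ of size $me^{-O(\sqrt{\ln m})}$ without nontrivial three-term progressions. The triples $(x,x+z,x+2z)$ with $0\le x<\lfloor m/3\rfloor$ and $z\in S$ form an RS system. Hence

$$\rho(m)\ge e^{-O(\sqrt{\ln m})}.\tag{3}$$

Finally, $(\theta,\delta)$ is a **removal pair** if every tripartite graph $G$ with three parts of any common size $n$, and with at most $\delta n^3$ triangles, has $\tau(G)\le\theta n^2$. By the triangle removal lemma, every $\theta>0$ has such a $\delta>0$.

## 3 Our framework

### 3.1 Building hard instances

We pass from triangles to partial orders by an encoding of Alon and Fox (2011).

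**Lemma 1** *Every tripartite graph $G$ on $n$ nodes yields a 0/1 instance on the same nodes with $OPT=\binom n2-\tau(G)$.*

*Proof.* Let the parts be $V_1,V_2,V_3$. Define an oriented graph $R$ with an arc

- from $V_1$ to $V_2$ for each edge between them,
- from $V_2$ to $V_3$ for each edge between them, and
- from $V_1$ to $V_3$ for each non-edge between them.

Give the labels of $R$ probability 1. A TDAG disagrees with $R$ on some pair of every triangle of $G$, so it disagrees on at least $\tau(G)$ pairs. Conversely, delete $\tau(G)$ edges to make $G$ triangle-free and apply the same construction. The result is a TDAG that differs from $R$ on $\tau(G)$ pairs. ∎

Our source of hardness is vertex cover, whose optimum we write $\mathrm{vc}$. We use the following consequence of the PCP theorem (Arora et al., 1998; Alimonti and Kann, 2000). There are a constant $\gamma>0$, an integer $d$, and a polynomial-time map from 3SAT inputs of length $s\ge2$ to pairs $(\Gamma,k_0)$. The graph $\Gamma$ has maximum degree at most 3 and $N\le s^d$ nodes. Satisfiable inputs give $\mathrm{vc}(\Gamma)\le k_0$, and the others give $\mathrm{vc}(\Gamma)\ge k_0+2\gamma N$.

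For any $m\ge s^d$, take $\lfloor m/N\rfloor$ disjoint copies of $\Gamma$, add isolated nodes, and scale $k_0$ accordingly. We may then assume that $\Gamma$ has node set $\mathbb Z_m$ and that the two cases are

$$\mathrm{vc}(\Gamma)\le k_0\qquad\text{and}\qquad\mathrm{vc}(\Gamma)\ge k_0+\gamma m.\tag{4}$$

A gap of $\gamma m$ is negligible on the scale $m^2$. Figure 1 therefore packs $m$ nearly complete copies of $\Gamma$ into a graph with few more than $m$ nodes. Each node of each copy is represented by an edge, and each edge of each copy by a strip of five triangles. The RS system prevents any other triangles from forming.

> **Input:** $\Gamma$ as in (4), and an RS system $T$ of order $m$ and density $\rho$.
>
> 1. Let $K=\lceil\ln(2/\gamma)\rceil\lceil1/\rho\rceil$. Call $(v,b)$ *covered* by a system if it consists of the first two coordinates of one of its triples. Choose translates $T_1,\dots,T_K$ of $T$ greedily, each covering as many new pairs as possible.
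> 2. Color $\Gamma$ by $\chi:\mathbb Z_m\to\{1,\dots,10\}$ so that distinct nodes at distance at most 2 get different colors.
> 3. For each covered $(v,b)$, let $i$ be least such that $T_i$ covers it, and let $(v,b,c_{vb})\in T_i$. The **class** of $(v,b)$ is $\alpha=(\chi(v),i)$. Write $T_\alpha$ for $T_i$.
> 4. Create **blocks** $A_\alpha,B_\alpha$ for each of the $10K$ classes. Create blocks $C_{\alpha\beta},X_{\alpha\beta},C'_{\alpha\beta}$ whenever the color of $\alpha$ is less than that of $\beta$. Each block is a copy of $\mathbb Z_m$.
> 5. For each covered $(v,b)$, of class $\alpha$, add the **terminal edge** joining $A_\alpha[v]$ and $B_\alpha[b]$.
> 6. Let $\Gamma_b$ be the subgraph of $\Gamma$ induced by the nodes $v$ with $(v,b)$ covered. For every $b$ and every edge $uv$ of $\Gamma_b$ with $\chi(u)<\chi(v)$, let $\alpha,\beta$ be the classes of $(u,b),(v,b)$, and put
> $$a=A_\alpha[u],\quad y=B_\alpha[b],\quad c=C_{\alpha\beta}[c_{ub}],\quad x=X_{\alpha\beta}[u],$$
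> $$c'=C'_{\alpha\beta}[c_{vb}],\quad y'=B_\beta[b],\quad a'=A_\beta[v].$$
> Add the edges of the **wire** formed by the triangles
> $$(a,y,c),\quad(x,y,c),\quad(x,y,c'),\quad(x,y',c'),\quad(a',y',c').$$

**Figure 1:** The construction of the graph $G$.

The coloring in step 2 exists because at most 9 other nodes lie within distance 2 of any node. The graph $G$ is tripartite. Its parts are the $A$ and $X$ blocks, the $B$ blocks, and the $C$ and $C'$ blocks.

**Lemma 2** *Each non-terminal edge of $G$ belongs to exactly one wire. The only triangles of $G$ are the five listed for each wire.*

*Proof.* Every triangle meets a block $C_{\alpha\beta}$ or $C'_{\alpha\beta}$. Fix this pair $(\alpha,\beta)$ and drop the double subscripts. The block $C$ is adjacent only to $A_\alpha,B_\alpha,X$. The block $C'$ is adjacent only to $X,B_\alpha,B_\beta,A_\beta$. Since $\alpha\ne\beta$, there are no edges between $A_\beta$ and $B_\alpha$. So the triangle lies in one of the block triples

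$$(A_\alpha,B_\alpha,C),\quad(X,B_\alpha,C),\quad(X,B_\alpha,C'),\quad(X,B_\beta,C'),\quad(A_\beta,B_\beta,C').$$

By step 2, the edges of $\Gamma$ between the colors of $\alpha$ and $\beta$ form a matching. Write it as an injective partial map $u\mapsto\pi(u)$. Read each node as its index in its block, with one exception: in the last three block triples, read $X[u]$ as $\pi(u)$. The first two triangles of a wire then read as $(u,b,c_{ub})\in T_\alpha$. The last three read as $(v,b,c_{vb})\in T_\beta$.

Associate $T_\alpha$ with the first two block triples and $T_\beta$ with the last three. Every edge inside a block triple reads as two coordinates of a triple of the associated system. For terminal edges this follows from steps 3 and 5. Every other edge touches $C$, $X$, or $C'$, so it was added by a wire with classes $(\alpha,\beta)$.

Two coordinates determine a triple of the system. That triple determines $b$ and one of $u,v$, and $\pi$ determines the other. So a non-terminal edge determines its wire.

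Now take any triangle in a block triple. By (2), its three edges come from a single triple of the associated system. At least one of these edges is non-terminal, and the wire of that edge has a triangle here that reads as the same triple. The two triangles therefore coincide. ∎

**Theorem 1** *There is a constant $c_0>0$ with the following property. Given a 3SAT input of length $s$ and an RS system of order $m\ge s^d$ and density $\rho$, one can compute in time polynomial in $m$ a number $\tau_0$ and a tripartite graph $G$ on $n$ nodes, with $m\le n=O(m/\rho^2)$, such that*

- *$\tau(G)\le\tau_0$ if the input is satisfiable;*
- *$\tau(G)\ge\tau_0+c_0\rho^4n^2$ otherwise.*

*Proof.* Let $\Gamma^*$ be the disjoint union of the graphs $\Gamma_b$. Its nodes correspond to the terminal edges, and its edges correspond to the wires.

In a wire, the edges $ac,\ xc,\ yc',\ xy',\ a'c'$ each lie in just one triangle of $G$, by Lemma 2. Deleting one of them is never better than deleting another edge of that triangle. The remaining edges are

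$$ay,\quad yc,\quad xy,\quad xc',\quad y'c',\quad a'y'.$$

The first and last are terminal. The five triangles require one edge to be deleted from each of the five consecutive pairs in this list. Thus $\tau(G)$ is the vertex cover number of $\Gamma^*$ with every edge subdivided four times. Subdividing an edge twice raises the vertex cover number by exactly one (Poljak, 1974), so

$$\tau(G)=\mathrm{vc}(\Gamma^*)+2|E(\Gamma^*)|.$$

A random translate of $T$ covers a given pair with probability $\rho$. Step 1 therefore leaves at most $(1-\rho)^Km^2\le\gamma m^2/2$ pairs uncovered. Deleting a node lowers the vertex cover number by at most one, so

$$m\,\mathrm{vc}(\Gamma)-\gamma m^2/2\le\mathrm{vc}(\Gamma^*)\le m\,\mathrm{vc}(\Gamma).$$

Put $\tau_0=mk_0+2|E(\Gamma^*)|$. By (4), the two cases are separated by $\gamma m^2/2$.

There are $20K+135K^2=O(\rho^{-2})$ blocks. Hence $n=O(m/\rho^2)$ and $m^2=\Omega(\rho^4n^2)$. Since $\rho\ge m^{-2}$, the construction takes time polynomial in $m$. ∎

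### 3.2 Lower bounds

Replacing every node of $G$ by $j$ copies multiplies $\tau(G)$ by exactly $j^2$. For the upper bound, delete all copies of an optimal edge set. For the lower bound, choose one copy of each node at random. The resulting copy of $G$ must contain at least $\tau(G)$ deleted edges, and it contains each edge with probability $j^{-2}$. This **blow-up** therefore preserves $\tau(G)/n^2$.

**Theorem 2** *The following hold even for 0/1 instances.*

*(a) For every $c>0$, it is NP-hard to approximate $OPT$ within additive error $n^2e^{-c\sqrt{\ln n}}$, and hence within ratio $1-e^{-c\sqrt{\ln n}}$.*

*(b) Under ETH, there is $c>0$ such that no scheme has exponent $t(\varepsilon)\le(1/\varepsilon)^{c\ln(1/\varepsilon)}$ for all small $\varepsilon$.*

*(c) Under ETH, there is $C$ such that no polynomial-time algorithm has ratio $1-e^{-C\sqrt{\ln\ln n}}$ for all large $n$.*

*All three also hold for estimating $\tau(G)$ on tripartite graphs, with additive error $\varepsilon n^2$ in place of ratio $1-\varepsilon$.*

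*Proof.* Apply Theorem 1 to Behrend's system of order $s^d$. For large $s$ we obtain a graph with $s\le n\le s^{O(1)}$ and a gap of at least $3gn^2$, where $g=e^{-C_1\sqrt{\ln s}}$ and $C_1$ is a constant. An estimate of $\tau(G)$ within $gn^2$ decides satisfiability, before or after a blow-up. By Lemma 1 and (1), a TDAG with ratio $1-g$ gives such an estimate.

For (a), blow up by $j=s^k$, where $k\ge(C_1/c)^2$ is a fixed integer. The new size $n'$ is polynomial in $s$ and satisfies $e^{-c\sqrt{\ln n'}}\le g$.

For (b), take $c=1/(20C_1^2)$ and $\varepsilon\in[g/2,g]$. For large $s$ we have $\ln(1/\varepsilon)\le2C_1\sqrt{\ln s}$, so $t(\varepsilon)\le s^{1/5}$. The scheme would decide 3SAT in time $s^{O(s^{1/5})}\le2^{O(s^{1/4})}$.

For (c), blow up by $j=2^{\lceil s^{1/4}\rceil}$ and take $C=3C_1$. For large $s$ we have $\ln\ln n'\ge\frac15\ln s$, so $e^{-C\sqrt{\ln\ln n'}}\le g$. Time polynomial in $n'$ is $2^{O(s^{1/4})}$. ∎

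Theorem 1 uses nothing about the system beyond (2). We can therefore use the densest systems that exist, without knowing what they are.

**Theorem 3** *Under Hypothesis A, there is a constant $C$ such that the exponent $t$ of every scheme satisfies*

$$t\big(\rho(m)^C\big)\ge m\qquad\text{for all sufficiently large }m.$$

*Proof.* Put $j=\lceil3/\kappa\rceil$, $k=jd$, and $C=4k+1$. Consider the following algorithm for 3SAT on an input of length $s$.

Let $m=\lceil s^{1/j}\rceil$. Find a densest RS system of order $m$ by trying all $(m+1)^{m^2}$ partial maps from the first two coordinates to the third. Its $k$-th power has order $m^k\ge s^d$ and density $\rho(m)^k$. Apply Theorem 1 and Lemma 1 to this power, and run the scheme with $\varepsilon=\rho(m)^C$.

Since $\rho(m)\to0$, we have $3\varepsilon\le c_0\rho(m)^{4k}$ for large $m$, so the output decides satisfiability. The finitely many remaining lengths are handled by brute force. The instance has $m^{O(1)}$ nodes.

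If $t(\rho(m)^C)<m$ and $m$ is large, then on all inputs of length $s=m^j$ the algorithm takes time

$$2^{O(m^2\log m)}+m^{O(m)}<2^{m^3}\le2^{s^\kappa}.$$

By Hypothesis A, this happens for only finitely many $m$. ∎

## 4 Tightness

We now show that triangle removal is the only obstacle to faster schemes. Call $(u,w,v)$ a **conflict** of an oriented graph $R$ if $u\to w\to v$ but not $u\to v$. Let $\mathrm{conf}(R)$ be the number of conflicts. We first find an oriented graph with high value and few conflicts, and then repair it.

### 4.1 Finding an almost transitive graph

The first tool is a known fact about dense constraint satisfaction (see Goldreich et al., 1998; Yaroslavtsev, 2014). We include a proof of the form we need.

**Lemma 3** *Let $\Sigma$ have $q\ge2$ elements. For payoffs $\phi_{uwv}:\Sigma^3\to[-1,1]$ and an assignment $\sigma\in\Sigma^V$, put*

$$\Phi(\sigma)=n^{-3}\sum_{(u,w,v)\in V^3}\phi_{uwv}(\sigma_u,\sigma_w,\sigma_v).$$

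*An assignment within $\zeta$ of the maximum can be found deterministically in time $n^{\mathrm{poly}(\log q,1/\zeta)}$.*

*Proof.* Let $h=\lceil48/\zeta\rceil$ and $r=\lceil288\ln(2q)/\zeta^2\rceil$. If $n<h$, try all assignments. Otherwise split $V$ into $h$ groups of at most $2n/h$ nodes. For the analysis, start from an optimal assignment and reassign the groups one at a time.

For $v$ in the current group $W$ and $x\in\Sigma$, let $g_v(x)$ be the average over $(y,z)\in V^2$ of

$$\phi_{vyz}(x,\sigma_y,\sigma_z)+\phi_{yvz}(\sigma_y,x,\sigma_z)+\phi_{yzv}(\sigma_y,\sigma_z,x).$$

Here $\sigma$ is the current assignment, and a term counts as zero if $y$ or $z$ lies in $W$. Estimate all these averages from $r$ fresh random pairs $(y,z)$. Give each $v\in W$ the symbol with the largest estimate.

By Hoeffding's lemma, the largest error among the $q$ estimates for $v$ has expectation at most $3\sqrt{2\ln(2q)/r}\le\zeta/4$. Triples with exactly one entry in $W$ contribute $n^{-1}\sum_{v\in W}g_v(\sigma_v)$ to $\Phi$, so they lose at most $|W|\zeta/(2n)$ in expectation. Triples with two or more entries in $W$ form a fraction at most $12/h^2$, so they lose at most $24/h^2$. Over all groups, the expected loss is at most $\zeta/2+24/h\le\zeta$.

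The final assignment is determined by the $2hr$ sampled nodes and their symbols at the time of sampling. Try all $(nq)^{2hr}$ possibilities and keep the best result. ∎

**Lemma 4** *Let $\xi\le1/4$ and $\lambda$ be reciprocals of positive integers. In time $n^{\mathrm{poly}(1/\xi,1/\lambda)}$ one can find an oriented graph $R$ with $\mathrm{val}(R)\ge OPT-2\xi n^2$ and $\mathrm{conf}(R)\le\lambda n^3$.*

*Proof.* Let $P$ be an optimal TDAG and put $\eta=\lambda\xi/9$. Form a tripartite graph on three copies of $V$, with sides

$$Y_1=\{(u,w)\in P\},\qquad Y_2=\{(w,v)\in P\},\qquad Y_3=\{(u,v)\notin P\}.$$

It has no triangles, because $P$ is transitive.

*Shortening one side.* Suppose the current graph has at most $\mu n^3$ triangles. Choose a side and sample $k$ nodes independently from the opposite part. Replace the side by the set of all pairs that have no common neighbor in the sample.

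A pair with $xn$ common neighbors is included with probability $(1-x)^k$. So the expected number of triangles afterwards is at most $n^3\max_x xe^{-kx}=n^3/(ek)$. The expected number of old edges lost is at most $k\mu n^2$. By Markov's inequality, some sample leaves at most $n^3/k$ triangles and loses at most $2k\mu n^2$ edges.

Apply this to $Y_3$, $Y_2$, and $Y_1$ in turn, with $k=4\eta^{-3}$, $2\eta^{-2}$, and $\eta^{-1}$. Then $Y_3$ loses no edges, $Y_2$ and $Y_1$ each lose at most $\eta n^2$, and at most $\eta n^3$ triangles remain.

Each new side has the form

$$Y_i=\{(u,v):f_i(u)\cap f'_i(v)=\emptyset\},\tag{5}$$

where $f_i(u)$ and $f'_i(v)$ record adjacency to the sample. The six records of a node form its **sketch**, which has at most $14\eta^{-3}$ bits.

*Decoding sketches.* Any assignment $\sigma$ of sketches defines three relations by (5). Call the arc $u\to v$ admissible if $(u,v)\in Y_1\cap Y_2$ and $(v,u)\in Y_3$. Call the label 0 admissible if $(u,v)$ and $(v,u)$ both lie in $Y_3$. Let $R_\sigma$ give each pair its most probable admissible label, with ties broken by a fixed rule, or the label 0 if none is admissible. The label of a pair depends only on its probabilities and its two sketches.

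For the sketches obtained from $P$, the label in $P$ is admissible on all but $2\eta n^2$ pairs. So $\mathrm{val}(R_\sigma)\ge OPT-2\eta n^2$. At most $6\eta n^3$ conflicts of $R_\sigma$ involve an exceptional pair. Every other conflict is a triangle of $(Y_1,Y_2,Y_3)$. Thus $\mathrm{conf}(R_\sigma)\le7\eta n^3$, and the function

$$\Psi(\sigma)=\frac{\mathrm{val}(R_\sigma)}{n^2}-\frac{\mathrm{conf}(R_\sigma)}{\lambda n^3}$$

has maximum at least $OPT/n^2-9\eta/\lambda=OPT/n^2-\xi$.

The function $\lambda\Psi$ has the form required by Lemma 3. With $\zeta=\lambda\xi$, that lemma gives $\sigma$ with $\Psi(\sigma)\ge OPT/n^2-2\xi$. This proves the bound on the value. It also gives $\Psi(\sigma)\ge-1/2$, and since $\mathrm{val}(R_\sigma)\le n^2/2$, the bound on conflicts follows. ∎

### 4.2 Restoring transitivity

Let $\mathrm{Out}$ and $\mathrm{In}$ denote neighborhoods in $R$, and define

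$$D(u,v)=\frac{|\mathrm{Out}(v)\setminus\mathrm{Out}(u)|+|\mathrm{In}(u)\setminus\mathrm{In}(v)|}{n}.$$

This function satisfies $D(u,v)\le D(u,w)+D(w,v)$. Its sum over the arcs of $R$ is $2\,\mathrm{conf}(R)/n$. Figure 2 uses it to repair $R$. Throughout, $D$ and the out-degrees refer to the original $R$.

> **Input:** $R$, and parameters $\xi=1/k$ and $\delta$.
>
> 1. Delete every arc $u\to v$ with $D(u,v)>\delta\xi$.
> 2. Sort the nodes by nonincreasing out-degree and delete every backward arc.
> 3. Cut the sorted list into $k$ intervals of at most $\lceil n/k\rceil$ nodes. Delete the arcs inside intervals.
> 4. While the remaining arcs contain a path from $a$ to $z$ such that $(a,z)$ is unmarked and is not an arc of $R$, mark $(a,z)$ and delete all arcs of the path.
> 5. Output the transitive closure of the remaining arcs.

**Figure 2:** Repairing an almost transitive graph.

**Lemma 5** *Let $k\ge2$, $\xi=1/k$, and $\delta\le1/2$, and let $(\xi^8/5,\delta)$ be a removal pair. If $\mathrm{conf}(R)\le\delta\xi^2n^3/2$, then Figure 2 outputs a TDAG that differs from $R$ on at most $4\xi n^2$ pairs.*

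*Proof.* The graph is acyclic after step 2, so the output is a TDAG. It differs from $R$ only on deleted arcs and marked pairs. Steps 1 and 3 each delete at most $\xi n^2$ arcs.

For step 2, fix $u$ and let $W$ be the set of heads of the arcs out of $u$ that this step deletes. Each $v\in W$ has out-degree at least that of $u$, so

$$|\mathrm{Out}(u)\setminus\mathrm{Out}(v)|\le|\mathrm{Out}(v)\setminus\mathrm{Out}(u)|\le\delta\xi n.$$

Thus each $v\in W$ has at least $|W|-\delta\xi n$ out-neighbors in $W$. Since $W$ spans at most $|W|^2/2$ arcs, $|W|\le2\delta\xi n$. Step 2 therefore deletes at most $\xi n^2$ arcs.

After step 3, every path has at most $k-1$ arcs. So each round of step 4 changes at most $k$ pairs, and it suffices to show that the number $h$ of rounds is at most $\xi^2n^2$. Suppose that $h>\xi^2n^2$.

*A distribution on quadruples.* Choose one of the $h$ paths uniformly. It has at least two arcs. Let $a,b,c,z$ be its first, second, next-to-last, and last nodes, where possibly $b=c$. The paths are arc-disjoint and have distinct pairs of endpoints. Hence each of $(a,b)$, $(c,z)$, and $(a,z)$ is uniform on a set of $h$ pairs.

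Replace this distribution by one of maximum entropy among those with the same marginals on $(a,b)$, $(b,c)$, $(c,z)$, and $(a,z)$. Resampling $b$ and $z$ independently given $(a,c)$ preserves these marginals. It raises the entropy unless they are already conditionally independent. So $b$ and $z$ are independent given $(a,c)$, and likewise $a$ and $c$ are independent given $(b,z)$. Writing $H$ for entropy, we have

$$H(abcz)+H(ac)=H(abc)+H(acz),$$
$$H(abcz)+H(bz)=H(abz)+H(bcz).$$

Submodularity gives

$$H(abc)+H(abz)\ge H(abcz)+H(ab),$$
$$H(acz)+H(bcz)\ge H(abcz)+H(cz).$$

Adding, we obtain $H(ac)+H(bz)\ge H(ab)+H(cz)=2\ln h$. Since $H(ac)\le\ln n^2$,

$$H(bz)>\ln(\xi^4n^2).\tag{6}$$

*Applying triangle removal.* Form a tripartite graph on three copies of $V$. Join $a$ to $b$ if $a\to b$ in $R$. Join $b$ to $z$ if $D(b,z)\le\delta$. Join $a$ to $z$ if $(a,z)$ is not an arc of $R$.

An edge $(b,z)$ lies in $|\mathrm{In}(b)\setminus\mathrm{In}(z)|\le\delta n$ triangles, so there are at most $\delta n^3$ triangles. Hence some set $F$ of at most $\xi^8n^2/5$ edges meets them all.

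Our random triple $(a,b,z)$ is always a triangle. Indeed, the marginals were preserved, and they give

$$D(b,z)\le D(b,c)+D(c,z)\le(k-1)\delta\xi+\delta\xi=\delta.$$

The probability that $(a,b)$ or $(a,z)$ lies in $F$ is at most $|F|/h<1/2$. So $(b,z)\in F$ with probability at least $1/2$. Consequently

$$H(bz)\le\ln2+\tfrac12\ln(\xi^8n^2/5)+\tfrac12\ln n^2<\ln(\xi^4n^2),$$

which contradicts (6). ∎

**Theorem 4** *Let $\theta=(\varepsilon/100)^8$. Given $\delta\le\theta$ such that $(\theta,\delta)$ is a removal pair, a TDAG of value at least $(1-\varepsilon)OPT$ can be found deterministically in time $n^{\mathrm{poly}(1/\delta)}$.*

*Proof.* Decrease $\delta$ by a factor of at most 2 so that $1/\delta$ is an integer. Put $\xi=1/\lceil72/\varepsilon\rceil$. Then $\xi\ge\varepsilon/73$, so $\xi^8/5\ge\theta$. Apply Lemma 4 with $\lambda=\delta\xi^2/2$, and then Lemma 5. The result has value at least $OPT-6\xi n^2$, which by (1) is at least $(1-\varepsilon)OPT$. ∎

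### 4.3 Where the bounds meet

Theorem 3 is stated in terms of $\rho$, and Theorem 4 in terms of removal pairs. The next lemma connects them. It is the sampling argument of Fox and Zhao (2021, Sect. 3) in our notation.

**Lemma 6** *Let $J\ge3$ be an integer and $\delta>0$. If $\theta\ge2^J\delta+32\sum_{i\ge J-3}\rho(2^i)$, then $(\theta,\delta)$ is a removal pair.*

*Proof.* Start with at most $\delta n^3$ triangles. Repeatedly delete an edge that lies in more than $n/2^J$ triangles. This takes at most $2^J\delta n^2$ deletions.

Now suppose that every edge lies in at most $n/2^j$ triangles, where $j\ge J$, and that $\Delta$ triangles remain. If $2^j>n$, then $\Delta=0$ and we are done. Otherwise sample $m=2^{j-3}$ distinct nodes from each part.

A triangle survives with probability $(m/n)^3$. Given that it does, the expected number of other surviving triangles sharing an edge with it is at most $3(n/2^j)(m/n)<1/2$. The surviving triangles that share no edge with another survivor satisfy (2). Hence $\frac12\Delta(m/n)^3\le\rho(m)m^2$.

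Repeatedly deleting edges that lie in more than $n/2^{j+1}$ triangles now takes at most $2^{j+1}\Delta/n\le32\rho(2^{j-3})n^2$ deletions. Sum over $j\ge J$. ∎

**Theorem 5** *Under Hypothesis A, the following are equivalent for every rational $k\ge2$.*

*(i) Some scheme has exponent $t(\varepsilon)=\exp\big(O(\ln^k(1/\varepsilon))\big)$ as $\varepsilon\to0$.*

*(ii) $\rho(m)\le\exp\big(-\Omega(\ln^{1/k}m)\big)$ as $m\to\infty$.*

*The implication from (ii) to (i) needs no assumption.*

*Proof.* Assume (i). By Theorem 3, $\ln m=O(\ln^k(1/\rho(m)))$ for all large $m$, which is (ii).

Assume (ii). Then $\sum_{i\ge I}\rho(2^i)\le\exp(-\Omega(I^{1/k}))$ for large $I$. For $\theta=(\varepsilon/100)^8$, choose $J=O(\ln^k(1/\theta))$ so that $32\sum_{i\ge J-3}\rho(2^i)\le\theta/2$. By Lemma 6, $(\theta,2^{-J-1}\theta)$ is a removal pair. Theorem 4 now gives (i). ∎

For $k=2$, statement (i) says that the bound in Theorem 2(b) is attained up to the constant $c$. Statement (ii) says that Behrend's bound (3) is optimal up to the constant in its exponent.

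Even much slower schemes would have combinatorial consequences. The best upper bound on $\rho$ known to us is $\rho(m)\le2^{-\Omega(\log^*m)}$, which follows from Fox (2011). Under Hypothesis A, Theorem 3 shows that a scheme whose exponent is any fixed tower of exponentials in $1/\varepsilon$ would improve that bound.

## 5 Related work

MGA13 state the NP-hardness of their problem without proof. Weller et al. (2012) prove NP-hardness for the closely related problem of making a directed graph transitive by few changes.

The closest inapproximability result known to us is that of Alon, Shapira, and Sudakov (2009). They show that $\tau(G)$ is NP-hard to approximate within $n^{2-c}$ for every fixed $c>0$. The same holds for the distance to any monotone property that all bipartite graphs satisfy. This excludes time $\mathrm{poly}(n,1/\varepsilon)$, but it leaves $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$ open. For triangles, Theorem 2(a) raises the error to $n^{2-o(1)}$, and Theorem 2(b) excludes that running time under ETH.

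Ruzsa–Szemerédi graphs are a standard source of query lower bounds. Alon and Fox (2011) use the encoding in Lemma 1 to show that testing partial orders is at least as hard as testing triangle-freeness. This gives a quasi-polynomial number of queries in $1/\varepsilon$. Our conditional time bound is exponential in such a quantity, and it applies to algorithms that read the whole input. Fox and Zhao (2021) bound the size of approximate homomorphic images of triangle-free graphs from below using Ruzsa–Szemerédi graphs, and from above using the removal lemma. Theorems 3 and 4 are a computational counterpart of that pair of bounds, with a different construction.

Carenini and Seth (2026) show that the distance to a testable property of undirected graphs can be estimated with polynomially more queries than testing needs. They replace the constraint by a penalty, describe a solution by short node labels, and optimize a dense constraint problem. Lemma 4 follows the same plan with explicit labels. Lemma 5 adds what our setting requires: it produces an actual partial order, and it relies on triangle removal alone. Its entropy inequality is a four-cycle version of an inequality for Markov chains due to Capela et al. (2020).

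## 6 Summary and future work

The ratio 1/3 of MGA13 can be raised to $1-\varepsilon$ for every fixed $\varepsilon>0$. Under ETH, the cost is more than exponential in every polynomial of $1/\varepsilon$, even when all probabilities are 0 or 1. Under Hypothesis A, every construction of dense Ruzsa–Szemerédi graphs gives a lower bound on that cost, and the connection is an equivalence at every quasi-polynomial growth rate of the exponent.

We have not shown that Theorems 3 and 4 match at all growth rates. Lemma 6 gives nothing if $\sum_i\rho(2^i)$ diverges, which known bounds do not rule out. It also remains open whether the loss $\rho^4$ in Theorem 1 can be reduced to $\rho$.
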